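\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\DEOO}{\mathrm{DEOO}}
\newcommand{\Fp}{F^*_{(+)}}

\title{A Short Proof of the FedFaiREE Guarantees, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedFaiREE, due to Yin, Wang, Huang, Yao and Zhang, chooses group-wise
decision thresholds from data held by heterogeneous clients. Its main
theorem asserts finite-sample fairness and nearly optimal accuracy. We show
that the theorem is false as printed, and give a short proof of a corrected
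version for the same algorithm. For accuracy, we keep the hypotheses and
obtain a slightly smaller error bound, with one more term in the failure
probability. That term cannot be dropped. For fairness, we prove a union
bound in place of the printed product bound, whose exponent is a random
variable. The proof rests on two observations: the errors of a threshold
rule form two intervals of a single real variable, and raising a threshold
creates no false positives.
\end{abstract}

\section{Introduction}
A federated classifier should treat demographic groups comparably even when
its clients have different distributions and can send only summaries of
their data. FedFaiREE \cite{yin} approaches this by post-processing. It
screens pairs of thresholds with a test built from Beta variables, then
returns the surviving pair of least estimated error. Theorem~4.2 of
\cite{yin} states that the output is fair with a specified probability and
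almost as accurate as the best fair classifier.

The proof in \cite{yin} expands four error probabilities in order
statistics, propagates estimation errors through products of class
frequencies, and reaches the optimal classifier through two intermediate
ones. It also has three gaps. Local ranks depend on the data but are treated
as constants. The error estimate is justified in expectation but applied to
a selected classifier. Finally, a classifier that is fair in the population
is assumed to pass the test. The last step fails when one group has few
positive examples, and the accuracy claim fails with it.

This paper makes three contributions. First, we prove a corrected theorem
(Theorem~\ref{thm:main}) from four short propositions, using no result of
\cite{yin}. Second, a separate refinement makes the fairness bound
independent of the number of clients (Theorem~\ref{thm:many}). Third, we
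give counterexamples to the printed statement (Section~\ref{sec:counter}).
We therefore do not prove that statement verbatim; Section~\ref{sec:theory}
lists the differences, including where our result is weaker.

\subsection{Additional Related Work}
\textbf{Post-processing by order statistics.}
The closest predecessor is FaiREE \cite{li}, the centralized version of the
algorithm, which draws on Neyman--Pearson classification \cite{tong}. From
\cite{li,yin} we take the Beta representation, the union bound over
candidates, and the plan of finding a sample score near an optimal
threshold. The threshold form of fair optimal classifiers is known
\cite{hardt,zeng}.

\textbf{Post-processing by uniform convergence.}
Our analysis of the selection step is the usual argument for empirical risk
minimization. Hou and Zhang \cite{hou} use uniform convergence to obtain
distribution-free fairness, and Xue and Yu \cite{xue} prove fairness and
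risk bounds in a private federated model. Both study algorithms without the
Beta test.

\textbf{Tests based on Beta variables.}
For one client, each half of the test is a melded $p$-value in the sense of
Fay, Proschan and Brittain \cite{fay}, who conjectured that such tests are
valid; see \cite{fay26} for a recent discussion. We do not assume this
conjecture.

\section{Preliminaries}
An observation consists of features $X$, a group $A\in\{0,1\}$ and a label
$Y\in\{0,1\}$. A score $f(x,a)\in[0,1]$ is fixed independently of the data.
For $t=(t_0,t_1)$ put $\phi_t(x,a)=\1\{f(x,a)>t_a\}$. With
$f^*=\bP(Y=1\mid X,A)$, the error of a classifier is
\begin{equation}\label{eq:risk}
R(\phi)=\bP(\phi\ne Y)=\bP(Y=1)+\bE[(1-2f^*)\phi].
\end{equation}

\begin{definition}[Equality of opportunity \cite{hardt}]
The true positive rate (TPR) of $\phi$ in group $a$ is
$\bP(\phi=1\mid Y=1,A=a)$, and $\DEOO(\phi)$ is the TPR in group $1$ minus
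that in group $0$. We write $\phi^*_{\alpha'}$ for a minimizer of $R$
subject to $|\DEOO|\le\alpha'$.
\end{definition}

We use two published inequalities, besides Hoeffding's lemma
\cite{hoeffding} that $\bE e^{s(Z-\bE Z)}\le e^{s^2/8}$ for $Z\in[0,1]$. The
empirical distribution function $\hat\Psi$ of $n$ independent draws from any
distribution function $\Psi$ satisfies \cite{massart}
\begin{equation}\label{eq:dkw}
\bP(\|\hat\Psi-\Psi\|_\infty>\epsilon)\le2e^{-2n\epsilon^2}.
\end{equation}
Next, let $Q(j)\sim\mathrm{Beta}(j,n+1-j)$ be the $j$th smallest of $n$
independent uniform variables on $[0,1]$, with $Q(0)=0$ and $Q(n+1)=1$. For
all real $s$ \cite{marchal},
\begin{equation}\label{eq:beta}
\bE e^{s(Q(j)-j/(n+1))}\le e^{s^2/(8(n+2))}.
\end{equation}

\textbf{Notation.}
Client $i\in[S]$ has $n_i$ observations. Its \emph{cell} $\{Y=y,A=a\}$ has
probability $p_i^{y,a}$ and contains $n_i^{y,a}$ observations, of which
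$k_i^{y,a}(t)$ have score at most $t$. We put $n^{y,a}=\sum_in_i^{y,a}$. The
sketch accuracy, called $\varepsilon$ in \cite{yin}, is $\xi\in(0,1)$ here,
and
\[
d_i^{y,a}=\lfloor\xi n_i^{y,a}\rfloor,\qquad
e_i^{y,a}=\frac{d_i^{y,a}+1/2}{n_i^{y,a}+1}\in(0,1).
\]

\section{Analyzing Fair Federated Learning}
\subsection{Problem formulation}
\begin{assumption}\label{ass:mix}
All observations are independent, those of client $i$ have law $P_i$, and
$R$ and $\DEOO$ are evaluated under the mixture $\sum_i\pi_iP_i$.
\end{assumption}

Let $\pi_i^{1,a}$ be the weight of client $i$ given $Y=1,A=a$. Let $G_i^a$
be the distribution function of $f$ in that cell, and set
$G^a=\sum_i\pi_i^{1,a}G_i^a$. Then $\DEOO(\phi_t)=G^0(t_0)-G^1(t_1)$.

For each global rank in $[n^{1,a}]$, the sketch supplies a threshold $t_a$.
It is a $\xi$-approximate quantile: the score of a positive example of group
$a$ whose rank is within $\xi n^{1,a}$ of the requested one. The sketch also
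supplies local ranks $\hat k_i^{y,a}\in\{0,\dots,n_i^{y,a}\}$ with
$|\hat k_i^{y,a}-k_i^{y,a}(t_a)|\le d_i^{y,a}$.

\subsection{Candidate set construction}
Fix a tolerance $\alpha\in(0,1)$ and a confidence level $\beta\in(0,1)$. Set
\[
M_i^a=\min(\hat k_i^{1,a}+d_i^{1,a}+1,\ n_i^{1,a}+1),\qquad
m_i^a=\max(\hat k_i^{1,a}-d_i^{1,a},\ 0).
\]
Let $W^a(\mathbf j)=\sum_i\pi_i^{1,a}Q_i^a(j_i)$, where the $Q_i^a$ come
from independent uniform samples of sizes $n_i^{1,a}$. The array
$(\hat k_i^{1,a})_{i,a}$ \emph{passes} if, with the ranks held fixed,
\begin{equation}\label{eq:L}
L:=\sum_{a=0}^1\bP\big(W^a(\mathbf M^a)-W^{1-a}(\mathbf m^{1-a})
\ge\alpha\big)<1-\beta.
\end{equation}
The candidate set $K$ consists of the pairs of global ranks whose arrays
pass.\footnote{We correct three slips in \cite{yin}, following that paper's
proof of its error estimate. Its definitions of $M$ and $m$ interchange
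$\min$ and $\max$, its $M$ loses the $+1$ when $\xi n_i^{1,a}$ is an
integer, and two superscripts of $e$ are transposed in its $\theta$. As in
its analysis, $L$ is evaluated exactly, with the true weights.}
Let $N$ be the number of passing arrays among those the sketch can report
for the given cell sizes. Unlike $|K|$, this number is determined before the
scores are seen. For one client with exact ranks and atomless scores,
$N=|K|$.

\begin{proposition}\label{prop:fair}
Under Assumption~\ref{ass:mix} and given the cell sizes, with probability at
least $1-N(1-\beta)$ every candidate satisfies $|\DEOO|<\alpha$.
\end{proposition}

Accuracy requires a converse: classifiers that are fair with a margin should
pass. Define
\[
\rho=\sum_{a,i}\pi_i^{1,a}e_i^{1,a},\qquad
V=\sum_{a,i}\frac{(\pi_i^{1,a})^2}{n_i^{1,a}+2},\qquad
\Delta(\kappa)=\min\Big\{1,\ \frac{2}{1-\beta}\,
e^{-(\kappa-2\rho)_+^2/V}\Big\}.
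\]

\begin{proposition}\label{prop:pass}
Let $J_0,J_1$ be fixed compact intervals with
$|\DEOO(\phi_t)|\le\alpha-\kappa$ on $J_0\times J_1$. Under
Assumption~\ref{ass:mix} and given the cell sizes, with probability at least
$1-\Delta(\kappa)$ every reported pair of thresholds in $J_0\times J_1$
passes.
\end{proposition}

\subsection{Selection of the threshold}
FedFaiREE returns the candidate $\hat\phi$ minimizing a plug-in estimate of
the error. The two estimated class frequencies in each term of that estimate
multiply to $n_i^{y,a}/n_i$, so it equals
\[
\hat R=\sum_{i,a}\frac{\pi_i}{n_i}
\big[n_i^{1,a}q_i^{1,a}+n_i^{0,a}(1-q_i^{0,a})\big],\qquad
q_i^{y,a}=\frac{\hat k_i^{y,a}+1/2}{n_i^{y,a}+1}.
\]
If $K$ is empty we take $\hat\phi\equiv0$. Put
$\theta=\sum_{i,y,a}\pi_ip_i^{y,a}e_i^{y,a}$.

\begin{proposition}\label{prop:risk}
Under Assumption~\ref{ass:mix}, with probability at least
$1-2\sum_ie^{-2n_i\epsilon^2}$ all reported pairs satisfy
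$|\hat R-R|\le\theta+7\epsilon$.
\end{proposition}

\section{Theoretical Guarantees}\label{sec:theory}
We state Assumption~4.1 of \cite{yin} for all ranks at once, since that
paper applies it at a data-dependent rank.

\begin{assumption}\label{ass:quan}
There is $\gamma>0$ such that, given the cell sizes, with probability at
least $1-\delta^{1,a}(n^{1,a})$ every $\xi$-approximate quantile of the
scores of the positive examples of group $a$ is within $\gamma\xi$ of the
corresponding exact sample quantile.
\end{assumption}

Let $\Fp(u)$ be an upper bound, for both $a$, on the probability that $f^*$
lies in an interval of length at most $u$ given $Y=1,A=a$. Let
$F_{i(-)}^{1,a}(u)$ be a lower bound on the $G_i^a$-mass of closed
subintervals of $[0,1]$ of length $u$. For $\epsilon>0$ and
$\epsilon_0\ge0$, write
\[
r=\epsilon+\gamma\xi,\qquad \omega=\Fp(2\epsilon_0)+2\Fp(r),\qquad
\kappa=\alpha-\omega-(\alpha'-6\epsilon)_+,
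\]
\[
\Gamma=\sum_{a=0}^1\Big[\prod_{i=1}^S
\big(1-F_{i(-)}^{1,a}(2\epsilon)\big)^{n_i^{1,a}}
+\delta^{1,a}(n^{1,a})\Big].
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:mix} and~\ref{ass:quan} hold, and let
$0\le\alpha'<\alpha$.

(1) Given the cell sizes, $|\DEOO(\hat\phi)|<\alpha$ with probability at
least $1-N(1-\beta)$.

(2) Suppose that $f^*$ has a continuous density given $Y=1,A=a$ for each
$a$, that $|f-f^*|\le\epsilon_0$, and that
$\Fp(\epsilon+\gamma\xi)\le\frac{\alpha-\alpha'}2-\Fp(2\epsilon_0)$. Then
$\kappa\ge\min(\alpha',6\epsilon)$, and
\begin{equation}\label{eq:main}
R(\hat\phi)-R(\phi^*_{\alpha'})\le
\Fp(2\epsilon_0)+2\Fp(\epsilon+\gamma\xi)+20\epsilon+2\theta
\end{equation}
with probability at least
$1-2\sum_ie^{-2n_i\epsilon^2}-\bE[\Gamma+\Delta(\kappa)]$.
\end{theorem}

The expectation is over the cell sizes, which are random. The one remaining
ingredient of the proof involves no data.

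\begin{proposition}\label{prop:window}
In the setting of part (2), suppose $\epsilon<1/20$ and $\omega<1$. There
are closed intervals $I_0,I_1\subset[0,1]$ of length $2\epsilon$ such that,
whenever each $t_a$ is within $\gamma\xi$ of $I_a$,
\[
|\DEOO(\phi_t)|\le\alpha-\kappa,\qquad
R(\phi_t)\le R(\phi^*_{\alpha'})+6\epsilon+\omega.
\]
\end{proposition}

\textbf{Comparison with the printed accuracy claim.}
The error bound in \cite{yin} exceeds \eqref{eq:main} by
$\Fp(2\epsilon_0)+8\epsilon^2$. Its failure probability is $4E+\Gamma$,
where $E=\sum_{a,i}e^{-2n_i^{0,a}\epsilon^2}$. Since
$2\sum_ie^{-2n_i\epsilon^2}\le E$, the printed claim, averaged over cell
sizes, follows whenever $\bE\Delta(\kappa)\le3\,\bE E$. It is false in
general, so $\Delta(\kappa)$ cannot be omitted.

\textbf{Comparison with the printed fairness claim.}
The printed probability is $(1-\delta)^{|K|}$. With the only $\delta$
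defined in that theorem, $\delta=\sum_a\delta^{1,a}(n^{1,a})$, this is
false. Presumably $\delta=1-\beta$ was intended. But $|K|$ is random, and
that claim too is false if read conditionally on $|K|$. Our replacement has
the union-bound form of \cite{li}. It is numerically weaker than
$\beta^{N}$, and with many clients $N$ can be much larger than $|K|$. We
neither prove nor refute the unconditional bounds $\bE\beta^{|K|}$ and
$\beta^{n^{1,0}n^{1,1}}$.

\section{Extension to Many Clients}
The following refinement is not needed for Theorem~\ref{thm:main}. It
replaces $N$ by a number that does not depend on $S$. For groups of
comparable size, this number has the same order as $n^{1,0}n^{1,1}$, the
largest possible value of $|K|$.

\begin{theorem}\label{thm:many}
Let $n_+=n^{1,0}+n^{1,1}$. Under Assumption~\ref{ass:mix} and given the cell
sizes, with probability at least $1-n_+(n_++1)(1-\beta)$ every candidate
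satisfies $|\DEOO|<\alpha$.
\end{theorem}

\section{Counterexamples}\label{sec:counter}
Both examples have one client and $\beta=0.95$, and $\xi$ is small enough
that the sketch is exact.

\textbf{Accuracy.}
Let $\epsilon\to0$, with $\lceil\epsilon^{-7/2}\rceil$ observations. Take
$\bP(A=1)=\epsilon$ and $f=f^*=X\in[0,1]$. In group $0$ let $X$ be uniform.
In group $1$ let its density be proportional to $1/(x+c)$, where
$c=e^{-1/\epsilon}$, so that $\bP(Y=1\mid A=1)\sim\epsilon$. Given $Y=1$,
the two densities are $2x$ and $(1+o(1))\,x/(x+c)$. For small $\epsilon$ we
may therefore take
\[
\epsilon_0=0,\qquad \Fp(u)=2u,\qquad
F^{1,0}_{(-)}(2\epsilon)=4\epsilon^2,\qquad
F^{1,1}_{(-)}(2\epsilon)=\epsilon.
\]
Assumption~\ref{ass:quan} holds with $\gamma\xi=\epsilon$ and
$\delta^{1,a}=0$. With $\alpha'=\epsilon$ and $\alpha=9\epsilon$, all
hypotheses of part (2) hold. In probability,
\[
n^{0,0}\sim n^{1,0}\sim\tfrac12\epsilon^{-7/2},\qquad
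n^{0,1}\sim\epsilon^{-5/2},\qquad n^{1,1}\sim\epsilon^{-3/2}.
\]
Hence the printed error bound and the printed failure probability both tend
to $0$. The set $K$ is nonempty with probability tending to $1$, because the
two top ranks give $L=\sum_a(1-\alpha)^{n^{1,a}}\to0$.

Any passing pair $(u,v)$ satisfies $\bP(|Q^0(u)-Q^1(v)|<\alpha)>0.95$. If
$v/n^{1,1}$ had a limit point in $(0,1)$, then along a subsequence $Q^1(v)$
would be asymptotically normal on the scale $(n^{1,1})^{-1/2}$. Since
$\alpha\sqrt{n^{1,1}}\to0$ and $Q^0(u)$ is independent of $Q^1(v)$, the
probability would tend to $0$. So the only limit points are $0$ and $1$.
Also $u/n^{1,0}-v/n^{1,1}\to0$, because $\alpha$ and both variances tend to
$0$.

By \eqref{eq:dkw}, the selected threshold thus has $\min(t_0,1-t_0)\to0$ in
probability. The error in group $0$ is $(t_0^2+(1-t_0)^2)/2$, so
$R(\hat\phi)\to1/2$. However, using threshold $1/2$ in group $0$ and
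matching its TPR in group $1$ shows $R(\phi^*_{\alpha'})\le1/4+\epsilon$.
The excess error exceeds $1/5$ with probability tending to $1$.

\textbf{Fairness.}
Take $\alpha=1/2$ and condition on $n^{1,0}=n^{1,1}=6$. Positive examples of
group $0$ always have score $0$. Those of group $1$ have score $0$ with
probability $1/4$ and a uniform score otherwise.
Assumption~\ref{ass:quan} holds with $\gamma=1/\xi$ and $\delta^{1,a}=0$.

The local rank in group $0$ is always $6$. Local rank $6$ in group $1$ gives
$L=2/64<0.05$, and any smaller rank gives $L\ge\bP(Q^1(5)\le1/2)=7/64$.
Thus, up to a null set, $|K|=36$ exactly when all six scores of group $1$
vanish. This event has positive probability, and on it
$\DEOO(\hat\phi)=3/4$. So fairness is not certain although
$\sum_a\delta^{1,a}=0$, and its conditional probability given $|K|=36$ is
zero.

\section{Conclusion}
The guarantees for FedFaiREE follow from one empirical distribution function
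per client and a comparison of nested classifiers, once the probability of
passing the test is taken into account. It would be useful to reduce the
factor in Theorem~\ref{thm:many}. Like $\beta^{|K|}$ for a large candidate
set, that bound is informative only when $\beta$ is close to $1$.

\appendix
\section{Proofs}
\subsection{Proof for Proposition~\ref{prop:fair}}
Generate the scores in each positive cell by applying the quantile function
of $G_i^a$ to independent uniform variables, with order statistics $Q_i^a$.
For every $t$, exactly $k=k_i^{1,a}(t)$ of these variables are at most
$G_i^a(t)$, so $Q_i^a(k)\le G_i^a(t)\le Q_i^a(k+1)$. Hence all reported
thresholds satisfy
\[
W^a(\mathbf m^a)\le G^a(t_a)\le W^a(\mathbf M^a).
\]
If a candidate has $|\DEOO|\ge\alpha$, one of the two events in \eqref{eq:L}
therefore occurs for its array. For each of the $N$ fixed passing arrays,
this has probability less than $1-\beta$. \qed

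\subsection{Proof for Proposition~\ref{prop:pass}}
Write $J_a=[t_a^-,t_a^+]$ and, with $b=1-a$,
\[
D_a=\sum_i\pi_i^{1,a}\frac{k_i^{1,a}(t_a^+)}{n_i^{1,a}+1}
-\sum_i\pi_i^{1,b}\frac{k_i^{1,b}(t_b^-)+1}{n_i^{1,b}+1}.
\]
For any reported pair in $J_0\times J_1$, the difference
$W^a(\mathbf M^a)-W^b(\mathbf m^b)$ in \eqref{eq:L} has mean at most
$D_a+2\rho$. By \eqref{eq:beta}, for $s\ge0$ all these pairs satisfy
\[
L\le\bar L:=\sum_ae^{s(D_a+2\rho-\alpha)+s^2V/8}.
\]
Now $\bE D_a\le G^a(t_a^+)-G^b(t_b^-)\le\alpha-\kappa$. Hoeffding's lemma
and $n/(n+1)^2\le1/(n+2)$ give
$\bE e^{sD_a}\le e^{s(\alpha-\kappa)+s^2V/8}$. For $s=2(\kappa-2\rho)_+/V$
we get $\bE\bar L\le2e^{-(\kappa-2\rho)_+^2/V}$, and Markov's inequality
gives $\bP(\bar L\ge1-\beta)\le\Delta(\kappa)$. \qed

\subsection{Proof for Proposition~\ref{prop:risk}}
Let $Z=f(X,A)+2Y+4A$. For $t\in[0,1]^2$, the rule $\phi_t$ errs exactly when
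\[
Z\in(t_0,\,t_0+2]\cup(t_1+4,\,t_1+6].
\]
By \eqref{eq:dkw}, with the stated probability the true and empirical
distribution functions of $Z$ satisfy
$\|\hat\Psi_i-\Psi_i\|_\infty\le\epsilon$ at every client. Then $R(\phi_t)$
is within $4\epsilon$ of the $\pi$-weighted empirical error, for all $t$.

That empirical error is $\hat R$ with each $q$ replaced by $k/n$, where we
drop the cell indices and ignore empty cells. Since
$k/n\in[\frac k{n+1},\frac{k+1}{n+1}]$, we have $|q-k/n|\le e$. The
replacement thus changes $\hat R$ by at most
$\sum_{i,y,a}\pi_i(n_i^{y,a}/n_i)e_i^{y,a}$. This is at most
$\theta+3\epsilon$: numbering the cells of client $i$ by $j=1+y+2a$ and
summing by parts,
\[
\sum_{j=1}^4e_i^j\Big(\frac{n_i^j}{n_i}-p_i^j\Big)
=\sum_{j=1}^3(e_i^j-e_i^{j+1})
\big[\hat\Psi_i(2j-1)-\Psi_i(2j-1)\big]\le3\epsilon.
\]
Adding the two bounds proves the proposition. \qed

\subsection{Proof for Proposition~\ref{prop:window}}
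We may take $\phi^*_{\alpha'}$ to threshold $f^*$ in each group, as it does
by definition in \cite{yin}.\footnote{This is the Neyman--Pearson argument.
Given any $\psi$, continuity provides $\phi=\1\{f^*>\lambda_a\}$ with the
same TPRs, so $\bE[f^*(\phi-\psi);A=a]=0$. Since
$(f^*-\lambda_a)(\phi-\psi)\ge0$, we get $\bE[\phi-\psi;A=a]\le0$. (If
$\lambda_a=0$, the same two facts give $\phi\le\psi$ almost surely in group
$a$.) By \eqref{eq:risk}, $R(\phi)\le R(\psi)$.}
Raise the threshold of the group with the larger TPR until that rate has
fallen by $6\epsilon$ or equals the other one. This creates no false
positives, and yields $\phi^\circ=\1\{f^*>\lambda_a\}$, with
$\lambda_a\in[0,1]$, such that
\[
|\DEOO(\phi^\circ)|\le\alpha^\circ:=(\alpha'-6\epsilon)_+,\qquad
R(\phi^\circ)\le R(\phi^*_{\alpha'})+6\epsilon.
\]
Let $I_a$ have left endpoint $\lambda_a+\epsilon_0+\gamma\xi$ and length
$2\epsilon$. If $t_a$ is within $\gamma\xi$ of $I_a$, then in group $a$
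\[
\1\{f^*>\lambda_a+2\epsilon_0+2r\}\le\phi_t\le\phi^\circ.
\]
So each TPR falls by an amount in $[0,\omega]$ and no false positive
appears. Hence $|\DEOO(\phi_t)|\le\alpha^\circ+\omega=\alpha-\kappa$, and
group $a$ adds at most $\omega\,\bP(Y=1,A=a)$ to the error, as required.

If $I_a$ extends beyond $1$, use $[1-2\epsilon,1]$ instead. In group $a$
both $\phi_t$ and $\phi^\circ$ then vanish unless
$f^*>c:=1-\epsilon-r-\epsilon_0$, so both have TPR at most $\omega$. In the
other group, either the same holds or $\phi_t\le\phi^\circ$. Both TPRs of
$\phi_t$ therefore lie in $[0,\alpha^\circ+\omega]$, which gives the
fairness bound. Finally, $\omega<1$ forces $2\epsilon_0+2r<1$, so $c>1/3$.
As $|1-2f^*|\le f^*$ when $f^*>c$, formula \eqref{eq:risk} shows that group
$a$ again adds at most $\omega\,\bP(Y=1,A=a)$ to the error. \qed

\subsection{Proof for Theorem~\ref{thm:main}}
Part (1) follows from Proposition~\ref{prop:fair}. In part (2) the
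hypothesis gives $\omega\le\alpha-\alpha'$, hence
$\kappa\ge\min(\alpha',6\epsilon)$. We may assume $\epsilon<1/20$ and
$\omega<1$, since otherwise \eqref{eq:main} is trivial.

Take $I_a$ from Proposition~\ref{prop:window}, and let $J_a$ be its closed
$\gamma\xi$-neighborhood. Except with probability $\bE\Gamma$, each $I_a$
contains the score of a positive example of group $a$ and the events in
Assumption~\ref{ass:quan} hold. The sketch then reports some
$t\in J_0\times J_1$. Except with further probability $\bE\Delta(\kappa)$,
this pair is a candidate, by Proposition~\ref{prop:pass}. Since $\hat\phi$
minimizes $\hat R$ over the candidates, on the event of
Proposition~\ref{prop:risk} we have
\[
R(\hat\phi)\le R(\phi_t)+2\theta+14\epsilon
\le R(\phi^*_{\alpha'})+\omega+20\epsilon+2\theta.
\]
This is \eqref{eq:main}. \qed

\section{Detailed Theory for Many Clients}
\begin{lemma}\label{lem:recip}
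Let $Y_j\sim\mathrm{Bin}(\nu_j,p_j)$ be finitely many independent variables,
let $w_j\ge0$, and let $z>0$ satisfy $z\ge\sum_jw_jp_j$. Put
$H_y(z)=\bP(\sum_jw_jQ_j(y_j)\le z)$, where the $Q_j$ come from independent
uniform samples of sizes $\nu_j$. Then $\bE[1/H_Y(z)]\le1+\sum_j\nu_j$.
\end{lemma}

\begin{proof}
Discard the coordinates with $w_j=0$. Write $y\pm j$ for $y$ with its $j$th
coordinate changed by $\pm1$. For $0\le y_j\le\nu_j$, the function $H_y$ is
positive and absolutely continuous on $(0,\infty)$. We first show that on
this half-line
\begin{equation}\label{eq:two}
zH_y'(z)=\sum_jy_j\big(H_y(z)-H_{y+j}(z)\big)\ \text{ a.e.},\qquad
H_{y-j}H_{y+j}\le H_y^2\ \text{ if }y_j\ge1.
\end{equation}
The density of $Q(k)$ at $u$, multiplied by $u$, equals
$k\,\bP(Q(k)\le u<Q(k+1))$. With $T_y=\sum_jw_jQ_j(y_j)$, every smooth test
function $\chi$ therefore satisfies
$\bE[T_y\chi'(T_y)]=\sum_jy_j\bE[\chi(T_{y+j})-\chi(T_y)]$. This is the
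identity in \eqref{eq:two}.

The inequality is of Berwald--Borell type \cite{borell}, and we prove it by
the classical method of sign changes \cite{karlin}. Put $k=y_j$, $\nu=\nu_j$
and $g(u)=\bP(\sum_{l\ne j}w_lQ_l(y_l)\le z-w_ju)$. This function is
nonincreasing and log-concave, since convolutions and distribution functions
of log-concave densities are log-concave \cite{prekopa}. Let
$B_x\sim\mathrm{Beta}(x,\nu+1-x)$ and $\mu(x)=\bE g(B_x)$, which is positive
and nonincreasing on $(0,\nu+1)$. The substitution
$u\mapsto(1+c)u/(1+cu)$ gives $\bE(1+cB_x)^{-\nu-1}=(1+c)^{-x}$.

For $0<h<1$, choose $C>0$ and $c\ge0$ with $\mu(x)=C(1+c)^{-x}$ at
$x=k\pm h$. Put $\psi(u)=g(u)-C(1+cu)^{-\nu-1}$ and $v=(B_k/(1-B_k))^h$.
Then $\bE[\psi(B_k)v^{\pm1}]=0$. The set $\{\psi>0\}$ is an interval,
because $g(u)(1+cu)^{\nu+1}$ is log-concave. If it has length zero, then
$\psi=0$ almost everywhere. Otherwise there are $b_1,b_2\ge0$ such that
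$\psi(B_k)(1-b_1v-b_2/v)\ge0$ almost surely. In both cases
$\bE\psi(B_k)\ge0$, that is, $\mu(k)^2\ge\mu(k-h)\mu(k+h)$. As $g$ is
continuous at $0$ and left-continuous at $1$, letting $h\uparrow1$ proves
\eqref{eq:two}.

For $0<s\le1$ let $\bE_s$ refer to success probabilities $sp_j$, and put
$\Phi(s)=\bE_s[1/H_Y(sz)]$. Any function $\zeta$ satisfies
$s\frac{d}{ds}\bE_s\zeta(Y)=\bE_s\sum_jY_j(\zeta(Y)-\zeta(Y-j))$. Together
with \eqref{eq:two}, this gives for almost every $s$
\[
s\Phi'(s)=\bE_s\sum_{j:\,Y_j\ge1}Y_j
\Big(\frac{H_{Y+j}(sz)}{H_Y(sz)^2}-\frac1{H_{Y-j}(sz)}\Big)\le0.
\]
So $\Phi(1)\le\Phi(0+)$. As $s\to0$, Dirichlet's integral gives
\[
H_y(sz)\sim\frac{(sz)^{|y|}}{|y|!}\prod_j\binom{\nu_j}{y_j}
\frac{y_j!}{w_j^{y_j}},\qquad |y|=\sum_jy_j.
\]
Therefore $\Phi(0+)=\sum_y|y|!\prod_j\big[(w_jp_j/z)^{y_j}/y_j!\big]$. By
the multinomial theorem, each of the $1+\sum_j\nu_j$ values of $|y|$
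contributes at most $1$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:many}]
An unfair candidate has $G^a(t_a)-G^b(t_b)\ge\alpha$ for some $a$ and
$b=1-a$, where $t_a$ is the score of one of the $n_+$ positive examples. Fix
such an example and condition on its score $t_a$. Then $t_b$ must lie in the
fixed lower half-line $\Lambda=\{t:G^b(t)\le G^a(t_a)-\alpha\}$. We may
assume $\Lambda$ is nonempty; its $G^b$-mass is at most $G^a(t_a)-\alpha$.

Let $Y$ list, for each client, the number of positive examples of group $a$
scoring above $t_a$ and the number of group $b$ scoring in $\Lambda$. These
counts are independent binomials. With weights $\pi_i^{1,a}$ and
$\pi_i^{1,b}$, their success probabilities have weighted sum at most
$1-\alpha$. Since $1-Q(j)$ has the law of $Q(n+1-j)$ for a sample of size
$n$, the $a$th term of \eqref{eq:L} equals $H_y(1-\alpha)$, where $y$ has
coordinates $n_i^{1,a}+1-M_i^a$ and $m_i^b$. We have $y\le Y$, and $H_y$ is
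nonincreasing in $y$. Passing thus forces $H_Y(1-\alpha)<1-\beta$.

The conditioning removes one trial from one count, which only makes this
event less likely. By Lemma~\ref{lem:recip} and Markov's inequality, its
probability is at most $(n_++1)(1-\beta)$. Summing over the $n_+$ examples
completes the proof.
\end{proof}

\end{document}
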